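\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Simulation of Non-stationary Reflected\\ Brownian Motion in Optimal Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case complexity of exactly sampling reflected Brownian motion with time-dependent drift and variance. Suppose that, on the clock that makes the variance one, the drift is bounded by $K$ and its integral over any interval of length $u$ is at most $d-\bar\gamma u$. Charging unit cost for real arithmetic and for evaluating the integrated drift, we give a sampler whose expected running time is $\cO(Kd+\log N/\log\log\log N)$ for large $N=1/(\bar\gamma d)$, uniformly in the horizon. The previous bound, for smooth drifts and fixed $K$ and $d$, was $\cO(1/\bar\gamma^2)$. For the infinite horizon, with $Kd\ge1$ and $\bar\gamma d\le 1$, we prove a matching lower bound. For bounded periodic drifts, the running time has a bound that does not involve $\bar\gamma$.
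\end{abstract}

\section{Introduction}

The subject of this paper is the cost of drawing exact samples of reflected Brownian motion (RBM) whose coefficients change with time. This is the nonnegative process
\begin{equation}\label{RBM}
dX(t)=\mu(t)\,dt+\sigma(t)\,dB(t)+dL(t),
\end{equation}
where $B$ is a standard Brownian motion, $\mu$ and $\sigma$ are deterministic, and the continuous non-decreasing process $L$ increases only when $X=0$. It models the workload of a heavily loaded queue with time-varying demand. Its distribution has no closed form in general.

\citet{MG} gave the first exact sampler for $X(t)$, jointly with the time since the queue was last empty. They change the clock so that the variance is one, and assume that the resulting drift $\gamma$ has integral at most $d-\bar\gamma u$ over every interval of length $u$. When $\gamma$ is continuously differentiable and $\gamma$, $\gamma'$ are bounded, their main theorem bounds the expected running time by $\cO(1/\bar\gamma^2)$, uniformly in $t$. We know of no later improvement. The bound is of the order of the relaxation time of the queue, and so it is large in heavy traffic, which is where the model is of most use.

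We show that the relaxation time need not be paid, and we identify what must be paid. We assume $|\gamma|\le K$ and no smoothness, and we count real arithmetic operations and evaluations of the integrated drift. Put
\begin{equation}\label{calL}
\cL(N)=\frac{\log N_*}{\log\log\log N_*},\qquad N_*=\max\{N,e^{e^e}\}.
\end{equation}
There are three results.
\begin{enumerate}[(1)]
\item Under the drift condition above, exact samples can be drawn in expected time
\[
\cO\big(Kd+\cL(1/(\bar\gamma d))\big),
\]
uniformly in $t\in(0,\infty]$ (Theorem \ref{main}). For finite $t$ the critical case $\bar\gamma=0$ is also covered, at a cost at most logarithmic in the horizon.
\item If $Kd\ge1$ and $\bar\gamma d\le1$, this order is optimal in all three parameters for $t=\infty$ (Theorem \ref{lower}). The lower bound holds for smooth drifts and for samplers that are allowed total variation error $1/8$.
\item If the integrated drift stays within $d$ of a linear function over every interval, as it does for periodic coefficients, the expected time is $\cO(1+Kd)$ (Theorem \ref{periodic}). It then depends on neither the horizon nor the load.
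\end{enumerate}
The triple logarithm has a simple origin. The time that determines $X(t)$ may lie at any of about $\log N$ dyadic scales, where $N=1/(\bar\gamma d)$. In the hardest cases one evaluation of the drift excludes only about $\log\log\log N$ of them. This factor matters only asymptotically. For any realistic $N$ our algorithm is a bisection with $\cO(\log N)$ rounds.

Most exact samplers for diffusions use rejection based on Girsanov's theorem, following \citet{BR} and \citet{BPR}. This is the approach of \citet{MG}, and of \citet{KDB} for passage times to moving thresholds. \citet{BJL} treat multivariate diffusions with time-dependent coefficients, without reflection, using only point values of the coefficients. Their cost is linear in the horizon. Perfect sampling of periodic queues with Poisson arrivals is studied by \citet{XMS}.

Our method uses no likelihood ratios. It is a branch-and-bound search, carried out first over the \emph{levels} reached by a Brownian path and only afterwards over time. Several ingredients are borrowed. The reduction to a maximum and the treatment of the infinite horizon are from \citet{MG}. Splitting a bridge at its extremum is a standard device in exact simulation \citep{BPR}. Jumping ahead to the first passage of a horizontal line is the idea of \citet{HT}, who use it to approximate boundary crossing times. Bounding the cost of a search by the number of nearly optimal points follows \citet{GVM}, who approximate the maximum of a driftless Brownian motion; Lemma \ref{timecount} below extends their count to arbitrary drifts. A tight iterated-logarithm bound for a different one-dimensional sampling problem is given by \citet{Chewi}.

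Section 2 reduces the problem to sampling a maximum and fixes the cost model. Sections 3 and 4 present two algorithms, and Section 5 constructs the subroutine that both use. Section 6 analyzes the second algorithm, and Section 7 proves that it is optimal. Two proofs are placed in the appendices.

\section{From the Queueing Model to a Maximum}

We first recall the reduction in Sections 2 and 3 of \citet{MG}. Fix $t$, replace $\mu(r)$ and $\sigma(r)$ by $\mu(t-r)$ and $\sigma(t-r)$, and let
\[
Y(s)=\int_0^s\mu(r)\,dr+\int_0^s\sigma(r)\,dB(r).
\]
Let $M(t)$ be the maximum of $Y$ on $[0,t]$ and $v_t$ its location. If $X(0)=x$, then $X(t)$ is distributed as $\max\{M(t),x+Y(t)\}$. Jointly with it, the time since $X$ was last zero is distributed as $v_t$ if $M(t)\ge x+Y(t)$, and is infinite otherwise. The case $t=\infty$ describes a queue started in the infinitely remote past, with the coefficients read backwards from the time of observation.

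Let $\sigma^2$ be positive and locally integrable, and set
\[
\Lambda(s)=\int_0^s\sigma^2(r)\,dr,\qquad T=\Lambda(t),\qquad
\gamma=(\mu/\sigma^2)\circ\Lambda^{-1},\qquad \Gamma(s)=\int_0^s\gamma(r)\,dr .
\]
When $t=\infty$ we assume $T=\infty$. Let $Z=B+\Gamma$, let $m$ be the maximum of $Z$ on $[0,T]$, and let $\eta$ be its location. Then $(v_t,M(t),Y(t))$ has the law of $(\Lambda^{-1}(\eta),m,Z(T))$. The task is therefore the following.
\begin{center}
\parbox{12cm}{\textit{Sample $(\eta,m,Z(T))$ exactly, or $(\eta,m)$ if $T=\infty$, in as little expected time as possible.}}
\end{center}
The maximizer is almost surely unique. Indeed, for rational $s_1<s_2$, the difference between the maxima over $[s_2,T]$ and $[0,s_1]$ contains the independent Gaussian summand $B(s_2)-B(s_1)$.

\begin{assumption}\label{A1}
The function $\gamma$ is measurable and $|\gamma|\le K$.
\end{assumption}

\begin{assumption}\label{A2}
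There are $d>0$ and $\bar\gamma\in[0,K]$, with $\bar\gamma>0$ if $T=\infty$, such that
\[
\Gamma(s')-\Gamma(s)\le d-\bar\gamma\,(s'-s)\qquad\text{for }0\le s\le s'\le T.
\]
\end{assumption}

The constants $K,d,\bar\gamma,T$ are inputs. We charge one unit for an arithmetic operation on reals, a comparison, an integer part, a square root, an exponential, a logarithm, a uniform or Gaussian variate, and an evaluation of $\Gamma$, $\Lambda$ or $\Lambda^{-1}$. Access to $\Gamma$ is a stronger requirement than access to $\gamma$, but the algorithms of \citet{MG} need it too. Below, $C$ and $c$ are positive absolute constants that may change from line to line, and $\xi$ is a standard Gaussian variable.

From now on space is measured in units of $d$ and time in units of $d^2$. Put $g=\bar\gamma d$ and $\kappa=\max\{1,2Kd\}$. In the new units,
\[
Z=W+G,\qquad W(s)=B(s)-gs,\qquad G(s)=\Gamma(s)+gs .
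\]
The function $G$ is $\kappa$-Lipschitz on $[0,T]$, $G(0)=0$, and Assumption \ref{A2} reads
\begin{equation}\label{mono}
G(s')\le G(s)+1\qquad\text{for } s\le s'.
\end{equation}
We set $G(s)=-\infty$ for $s>T$ and for $s=\infty$, which preserves \eqref{mono}. Both algorithms reveal parts of the constant-drift process $W$, and use $G$ only to decide where to look next.

\section{A First Algorithm: Drifts with Bounded Fluctuations}

By a \emph{Bessel bridge} we mean a bridge of the three-dimensional Bessel process. Let
\[
f_a(u)=a(2\pi u^3)^{-1/2}e^{-a^2/(2u)}
\]
be the density of the Brownian passage time to level $a$. We use the following classical facts; see \citet{Williams}, \citet{AGP} and \citet{RY}.
\begin{enumerate}[(B1)]
\item A Bessel bridge is strong Markov, and its time reversal is a Bessel bridge. It is a mixture of norms of Brownian bridges in $\mathbb R^3$, and is the norm of a single one if an endpoint is zero. With positive endpoints, it is a Brownian bridge conditioned to stay positive.
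\item The Bessel bridge from $r>0$ to $0$ of duration $\ell$ is Brownian motion from $r$ conditioned to reach $0$ first at time $\ell$. Hence, if $r=a_1+a_2$ with $a_1,a_2>0$, its hitting time of $a_2$ has density
\begin{equation}\label{split}
f_{a_1}(u)f_{a_2}(\ell-u)/f_{a_1+a_2}(\ell),\qquad 0<u<\ell .
\end{equation}
\item Consider a Brownian bridge from $r_1$ to $r_2$ of duration $\ell$, and let $a_i$ be the height of $r_i$ above its minimum. Then $\zeta=a_1+a_2$ has density proportional to $\zeta e^{-\zeta^2/(2\ell)}$ on $(|r_1-r_2|,\infty)$. Given $\zeta$, the time of the minimum has density \eqref{split}. Given both, the heights above the minimum on the two sides are independent Bessel bridges. For a Bessel bridge with $r_1,r_2>0$ the same holds, with $\zeta$ restricted to $\zeta<r_1+r_2$.
\end{enumerate}

\begin{lemma}\label{ops}
Let $R$ be a Bessel bridge of duration $\ell$. Each of the following can be sampled exactly with a bounded number of operations:
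\begin{enumerate}[(i)]
\item the minimum of $R$, or of a Brownian bridge, and its time;
\item the value of $R$ at a given time;
\item if $R$ runs from $r$ to $0$, its hitting time of a given level in $(0,r)$;
\item if $R$ runs from $0$ to $r>0$, the time $\rho=\inf\{u\in(0,\ell]:R(u)\le\kappa u\}$.
\end{enumerate}
In (iv), $\rho>0$ almost surely and $\P(\rho<\infty)=\min\{1,\kappa\ell/r\}$.
\end{lemma}

The proof is in Appendix A. Call a time interval a \emph{piece} if, given what has been sampled, $W=\lambda-R$ on it, for a known level $\lambda$ and a Bessel bridge $R$ with known endpoints. We call $R$ the \emph{depth}. A \emph{flank} is a piece whose depth vanishes at one end, its \emph{summit}. By (B3), sampling the maximum of $W$ on a piece divides it into one or two flanks.

Both algorithms begin in the same way. If $T<\infty$, put $T_0=T$ and sample the Gaussian variable $W(T_0)$. If $T=\infty$, let $T_0$ be the last time at which $W=-1$. By Section 3 of \citet{MG}, $1/T_0$ is inverse Gaussian with mean $g$ and shape $g^2$. After this time $Z<0$ by \eqref{mono}, so $\eta\le T_0$. In both cases, given $T_0$ and $W(T_0)$, the path of $W$ on $[0,T_0]$ is a Brownian bridge. Sample its maximum $A$ and the location $\theta$ by Lemma \ref{ops}(i), and write
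\[
\Theta=(T_0,W(T_0),A,\theta).
\]
Given $\Theta$, the intervals $[0,\theta]$ and $[\theta,T_0]$ are independent flanks. Note that $A$ is also the maximum of $W$ on $[0,T]$.

In Section 5 we construct Subroutine 1. It receives a family of flanks, one of which contains $\eta$ at depth at most $2$, and it returns $(\eta,m)$. Its expected cost is $\cO(\kappa)$ times the expected number of flanks, however long they are. This is already enough under a two-sided drift condition.

\begin{description}
\item[Algorithm 1: Exact Sampling under a Two-sided Drift Condition]\hfill
\begin{enumerate}[1]
\item Sample $\Theta$.
\item Apply Subroutine 1 to the flanks $[0,\theta]$ and $[\theta,T_0]$.
\item Return $(\eta,m)$ and, if $T<\infty$, $Z(T)=W(T)+G(T)$.
\end{enumerate}
\end{description}

\begin{theorem}\label{periodic}
Let Assumption \ref{A1} hold, and suppose that, in the original units,
\[
|\Gamma(s')-\Gamma(s)+\bar\gamma(s'-s)|\le d\qquad\text{for }0\le s\le s'\le T.
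\]
Here $|\bar\gamma|\le K$, and $\bar\gamma>0$ if $T=\infty$. Then Algorithm 1 is exact, and its expected running time is at most $C(1+Kd)$.
\end{theorem}

\begin{proof}
We have $Z(\eta)\ge Z(\theta)$ and $G(\eta)\le G(\theta)+1$. Thus $W(\eta)\ge A-1$, and Proposition \ref{sub} applies.
\end{proof}

If $\mu$ and $\sigma$ have a common period, then $\gamma$ is periodic, say with period $p$ and mean $-\bar\gamma$. The hypothesis then holds with $d=Kp$. Hence the periodic steady state can be sampled in expected time $\cO(1+K^2p)$ for every $\bar\gamma>0$.

\section{A Second Algorithm: General Drifts}

Under Assumption \ref{A2} alone, $G$ may fall by a large amount, and $\eta$ may be far from $\theta$. We locate $\eta$ by searching over the levels of $W$. For $x\ge0$ let
\[
\tau_x=\inf\{s:W(s)=x\},\qquad S(x)=x+G(\tau_x).
\]
Thus $S(x)=Z(\tau_x)$ for $x\le A$, and $S(x)=-\infty$ for $x>A$. The reason for this parametrization is that, by \eqref{mono},
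\begin{equation}\label{lip}
S(x')\le S(x)+(x'-x)+1\qquad\text{for }x\le x'.
\end{equation}
So a single value of $S$ gives a sure upper bound on the values that follow it.

For a mesh $h\ge1$, define
\[
m_h=\max_{x\in h\mathbb N_0}S(x),\qquad
\cA_h=\{x\in h\mathbb N_0: S(x)\ge m_h-2h\}.
\]
The \emph{cell} of a grid level $x\le A$ is $[\tau_x,\tau_{x^+}]$, where $x^+=\min\{x+h,A\}$. On this cell $Z\le S(x)+h+1$. For the highest grid level the same bound also holds after $\theta$. Therefore
\begin{equation}\label{mh}
m_h\le m\le m_h+2h .
\end{equation}
Let $\cG_h$ be generated by $\Theta$ and the times $\tau_x$ with $x\in h\mathbb N_0$, $x\le A$. By (B2), given $\cG_h$ the cells and $[\theta,T_0]$ are independent flanks.

The algorithm computes $\cA_h$ for $h=b^k$, with $k$ decreasing to zero, where $b\ge2$ is an integer. Its \emph{state} at mesh $h$ consists of $\Theta$, the set $\cA_h$, and the endpoints of the cells of $\cA_h$. Throughout we write $H=bh$. The \emph{children} of $x\in\cA_H$ are the levels $x,x+h,\dots,\bar x$, where $\bar x$ is the largest multiple of $h$ strictly below $\min\{x+H,A\}$.

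A new passage time is always sampled between the two neighbouring known ones, by Lemma \ref{ops}(iii). One further operation is needed. If $\bar x>x$, the \emph{probe} finds the child $y$ with
\begin{equation}\label{probe}
\tau_y\le(\tau_x+\tau_{\bar x})/2<\tau_{y+h},
\end{equation}
together with $\tau_y$ and $\tau_{y+h}$. To carry it out, sample $W$ at the middle time by (ii), and its maximum up to that time by (i). Rounding this maximum down to the grid gives $y$. Then sample $\tau_y$ and $\tau_{y+h}$ by (iii), if they are not yet known, and keep only $(y,\tau_y,\tau_{y+h})$. The inequalities \eqref{probe} involve only retained values, so the intervals between known passage times remain independent flanks. If $\bar x=x$, put $y=x$.

\begin{description}
\item[Algorithm 2: Exact Sampling under Assumptions \ref{A1} and \ref{A2}]\hfill
\begin{enumerate}[1]
\item Sample $\Theta$. Let $k_0\ge0$ be the least integer with $b^{k_0}>A$. Then $\cA_{b^{k_0}}=\{0\}$, with cell $[0,\theta]$.
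\item For $k=k_0-1,\dots,0$, perform \emph{round $k$}, with $h=b^k$ and $H=bh$.
\begin{enumerate}[(a)]
\item For each $x\in\cA_H$, sample $\tau_{\bar x}$ and probe. Set $\hat m=\max\{S(x),S(y),S(\bar x)\}$ and $z=x$. While $z\le\bar x$, \emph{visit} $z$: sample $\tau_z$ if it is not known, replace $\hat m$ by $\max\{\hat m,S(z)\}$, and then set
\begin{equation}\label{skip}
z\leftarrow z+h\max\big\{1,\lfloor(\hat m-S(z))/h\rfloor-3\big\}.
\end{equation}
\item Retain the visited levels at which $S$ is within $2h$ of the largest value found in this round. Sample the right endpoints of their cells. Forget all other passage times.
\end{enumerate}
\item Apply Subroutine 1 to the cells of $\cA_1$ and the flank $[\theta,T_0]$.
\item Return $(\eta,m)$ and, if $T<\infty$, $Z(T)=W(T)+G(T)$.
\end{enumerate}
\end{description}

Section 6 shows that the levels retained in 2(b) are exactly those of $\cA_h$, and that on average there are at most six of them. With $b=2$ this gives a logarithmic running time. The probe and the rule \eqref{skip} make it possible to use a growing $b$ while keeping the average cost of a round bounded. The probe finds the long excursion of $W$ across which $G$ has room to fall. On either side of it $S$ is usually close to a line of slope one, and \eqref{skip} jumps almost to the end of that line.

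\section{Exact Sampling of the Maximum over a Family of Flanks}

This section constructs Subroutine 1. It covers the shallow parts of the flanks by unit intervals, bisects these until the drift is small compared with the Brownian fluctuations, and ends with a finite recursion.

The recursion is called \emph{resolving} a piece. Sample $W$ at the midpoint of the piece. On each half, sample the maximum of $W$ and \emph{record} its location $\vartheta$ and the value $Z(\vartheta)$. On each resulting flank, read time outwards from the summit $\vartheta$, and sample $\rho$ by Lemma \ref{ops}(iv). At distance $u\in(0,\rho)$ from the summit,
\begin{equation}\label{cone}
Z\le Z(\vartheta)-R(u)+\kappa u<Z(\vartheta),
\end{equation}
so this part of the flank is discarded. If $\rho<\infty$, the rest of the flank is a piece by the strong Markov property, and it is resolved in turn.

\subsection{Summary of the Procedure}

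Put $\ell_*=(50\kappa)^{-2}$.

\begin{description}
\item[Subroutine 1: Exact Sampling of $(\eta,m)$ from a Family of Flanks]\hfill
\begin{enumerate}[1]
\item Traverse each flank towards its summit. If the current depth exceeds $2$, jump to the first time at which it equals $2$. Otherwise advance by one time unit, or to the summit if that is nearer, sample the depth there, and declare the traversed interval \emph{live}. Then sample the maximum of $W$ and its location $\vartheta_I$ on each live interval $I$.
\item For $\ell=1,\frac12,\frac14,\dots$, ending with the first $\ell\le\ell_*$, do the following. Replace each live interval longer than $\ell$ by its two halves, and find $\vartheta_I$ for each. Let $\hat m$ be the largest $Z(\vartheta_I)$ over live intervals. Discard those with $Z(\vartheta_I)<\hat m-\kappa\ell$.
\item Resolve the flanks of the remaining intervals. Return the recorded point at which $Z$ is largest, and this value.
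\end{enumerate}
\end{description}

Each live interval $I$ consists of at most two flanks with summit $\vartheta_I$. Its midpoint lies in one of them, so a bisection needs one use of Lemma \ref{ops}(ii), and one use of (i) on the half that does not contain $\vartheta_I$.

\begin{proposition}\label{sub}
Let $G$ be $\kappa$-Lipschitz on $[0,T]$. Suppose that the input consists of a random number $J$ of non-overlapping, conditionally independent flanks of $W$, and that almost surely $\eta$ lies in one of them at depth at most $2$. Then Subroutine 1 returns $(\eta,m)$, in expected time at most $C\kappa\,\EE J$.
\end{proposition}

\begin{proof}
Every draw is made from the conditional law given the retained values. We may therefore regard the subroutine as reading the true path of $W$.

The intervals made live in Step 1 cover all points of depth at most $2$. Let $n_*$ be their number. Represent the depth on a flank of duration $D$ as the norm of a Brownian bridge in $\mathbb R^3$ that ends at the origin. At time $u$ each coordinate has variance at least $\frac12\min\{u,D-u\}$. Hence
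\[
\P(R(u)\le5)\le\min\big\{1,C\min\{u,D-u\}^{-3/2}\big\},
\]
and the expected time spent at depth at most $5$ is bounded by $C$. A unit step starts at a stopping time, at depth at most $2$. At each time during the step, the bridge is conditionally Gaussian, with mean of norm at most $2$ and covariance at most the identity. By Markov's inequality its norm is at most $5$ with probability at least $2/3$. So the expected number of unit steps on a flank is at most $C$, and $\EE n_*\le C\,\EE J$. Every jump is followed by a step, so this also bounds the cost of Step 1.

At stage $\ell$ of Step 2, we have $\max_IZ\le Z(\vartheta_I)+\kappa\ell$ for every live $I$. Thus an interval containing $\eta$ is never discarded, and $\hat m\ge m-\kappa\ell$. Each survivor therefore contains a point at which $Z\ge m-2\kappa\ell$. Let $n_\ell$ be the number of survivors. A survivor is either an interval from Step 1 or is longer than $\ell/2$. Their total length is at most $n_*$, and an interval of length $\ell$ meets at most three survivors longer than $\ell/2$. In the notation of Lemma \ref{timecount},
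\[
n_\ell\le 3n_*/\ell\qquad\text{and}\qquad n_\ell\le n_*+3V_\ell(100\kappa\ell).
\]
Since $\ell>\ell_*/2$, we have $(100\kappa\ell)^2\ge\ell$, and that lemma gives $\EE n_\ell\le\EE n_*+C\kappa^2\ell$. Use the first bound for $\ell\ge1/\kappa$ and the second for $\ell<1/\kappa$. There are at most $C(1+\log\kappa)$ stages, so $\sum_\ell\EE n_\ell\le C\kappa\,\EE J$.

By Lemma \ref{branch}, resolving a final flank takes bounded expected time. When the recursion ends, every point of the flank has been recorded or excluded by \eqref{cone}. Hence $\eta$ has been recorded.
\end{proof}

\begin{lemma}\label{timecount}
Let $V_\ell(\eps)$ be the number of intervals $I_j=[j\ell,(j+1)\ell]\cap[0,T]$ with $\max_{I_j}Z\ge m-\eps$. If $\eps^2\ge\ell$, then $\EE V_\ell(\eps)\le C\eps^2/\ell$.
\end{lemma}

\begin{proof}
Suppose first that $T<\infty$, and let $E_j(\eps)$ be the event that $I_j$ is counted. At most $2\eps^2/\ell$ indices have $j\ell<\eps^2$. For any other $j$, let $U_j$ be the $\eps^2$-neighbourhood of $[j\ell,(j+1)\ell]$. Let $\varphi$ equal $2\eps$ on $[j\ell,(j+1)\ell]$, vanish outside $U_j$, and be linear in between. Then $\int\varphi'^2=8$. For any measurable set $E$ of paths, the Cameron--Martin formula gives
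\[
\P(B\pm\varphi\in E)=\EE\big[e^{\pm\int\varphi'dB-4};\,B\in E\big].
\]
By the Cauchy--Schwarz inequality,
\[
\P(B\in E)\le e^4\,\P(B-\varphi\in E)^{1/2}\,\P(B+\varphi\in E)^{1/2}.
\]
If $E_j(\eps)$ holds for the path $B-\varphi$, then $\eta\in U_j$ for the path $B$. If it holds for $B+\varphi$, then $E_j(3\eps)$ holds for $B$. Each time belongs to at most $4\eps^2/\ell$ of the sets $U_j$. Sum over $j$ and apply Cauchy--Schwarz again. The function $\psi(\eps)=\ell\eps^{-2}\,\EE V_\ell(\eps)$ then satisfies
\[
\psi(\eps)\le2+6e^4\,\psi(3\eps)^{1/2}\qquad\text{for }\eps\ge\sqrt\ell .
\]
Its supremum $\psi^*$ over this range is finite, because $T<\infty$. So $\psi^*\le2+6e^4\sqrt{\psi^*}$, and $\psi^*\le C$.

For $T=\infty$, note that cutting the horizon at a multiple of $\ell$ can only lower $m$. The bound therefore holds for the count among the first $n$ intervals, for every $n$.
\end{proof}

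\begin{lemma}\label{branch}
The expected number of pieces handled in resolving a piece of duration $\ell\le\ell_*$ is at most $2$.
\end{lemma}

\begin{proof}
New pieces are shorter than their parent. It is thus enough to show that a piece of duration $\ell$ creates at most $25\kappa\sqrt\ell\le\frac12$ new pieces on average.

Let $r'$ be the depth at the midpoint. By (B1), it is a mixture of norms of Gaussian vectors in $\mathbb R^3$ with covariance $\ell/4$ times the identity. The mean reciprocal norm is largest when the vector is centred, so $\EE[1/r']\le2\sqrt{2/(\pi\ell)}$.

Condition on $r'$, and consider a half whose other endpoint has depth $r$. Suppose that $r>0$, and use the notation of (B3). The density \eqref{split}, with duration $\ell/2$, has mean $(\ell/2)a_1/\zeta$. So the flank of depth $a_i$ has mean duration $(\ell/2)a_i/\zeta$. By Lemma \ref{ops}, the two flanks create at most $\kappa\ell\,\EE[1/\zeta\mid r']$ pieces on average.

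The variable $\zeta$ has density proportional to $\zeta e^{-\zeta^2/\ell}$ on $(|r-r'|,r+r')$. It stochastically dominates a variable with density proportional to the same function on $(0,\zeta_0)$, where $\zeta_0=\min\{r',\sqrt{\ell/2}\}$. Hence
\[
\EE[1/\zeta\mid r']\le2e^{1/2}/\zeta_0\le4\big(1/r'+\sqrt{2/\ell}\big).
\]
If $r=0$, the half is a single flank and creates at most $\kappa\ell/(2r')$ pieces on average, which is within the same bound. Adding the two halves gives at most $8\kappa\sqrt\ell\,\big(2\sqrt{2/\pi}+\sqrt2\big)\le25\kappa\sqrt\ell$.
\end{proof}

\section{Analysis of Algorithm 2}

We first check that the rounds are correct, then count the retained cells, and finally bound the work spent on each. In the present units, put $N=\min\{1/g,\sqrt T\}$. The maximum $A$ is dominated both by $\max_{[0,T]}B$ and, if $g>0$, by an exponential variable of rate $2g$. Hence $\EE A\le N$.

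\begin{lemma}\label{correct}
Run on the true path of $W$, round $k$ turns the state at mesh $H$ into the state at mesh $h$. The states and the cost of each round in Algorithm 2 have the same laws as in this run.
\end{lemma}

\begin{proof}
Let $z\in\cA_h$, and let $x$ be the largest multiple of $H$ with $x\le z$. By \eqref{lip},
\[
S(x)\ge m_h-2h-(H-h)-1\ge m_H-2H,
\]
since $h+1\le H$. So $z$ is a child of an element of $\cA_H$. A level skipped by \eqref{skip} has the form $z'+ih$, with $z'$ visited and $i\le(\hat m-S(z'))/h-4$. By \eqref{lip}, the value of $S$ there is at most $\hat m-3h<m_h-2h$. Thus all of $\cA_h$ is visited, the largest value found is $m_h$, and the retained set is $\cA_h$.

The state at mesh $H$ is $\cG_H$-measurable. Given $\cG_H$, the cells of $\cA_H$ are independent flanks whose laws depend only on that state. The output and the cost of the round depend only on the state and on the path in these cells. The second claim follows by induction on the rounds, conditionally on $\Theta$. In particular, forgetting in Step 2(b) causes no bias.
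\end{proof}

\begin{lemma}\label{levelcount}
For an integer $a\ge0$, let $\nu_h(a)$ be the number of $x\in h\mathbb N_0$ with $S(x)\ge m_h-ah$, and put $q=2a+2$. Then $\EE\nu_h(a)\le q$ and $\EE\nu_h(a)^2\le3q^2$. In particular, $\EE|\cA_h|\le6$ and $\EE|\cA_h|^2\le108$.
\end{lemma}

\begin{proof}
The law of $\tau_x$ has density $x(2\pi u^3)^{-1/2}e^{-(x+gu)^2/(2u)}$ and an atom $1-e^{-2gx}$ at infinity. After division by $x$, both are non-increasing in $x$. Therefore
\begin{equation}\label{dom}
\P(\tau_{qh}\in\cdot\,)\le q\,\P(\tau_h\in\cdot\,).
\end{equation}
Write $S_j=S(jh)$, and let $\cF_j$ be the history of $W$ up to time $\tau_{jh}$. Define
\begin{align*}
E_j&=\{S_i\le S_j+ah\text{ for all }i\le j\},\\
F_j&=\{S_i\le S_j+ah\text{ for all }i>j\},\\
D_j&=\{S_i<S_j-ah\text{ for all }i>j\}.
\end{align*}
Level $jh$ is counted exactly on $E_j\cap F_j$. Also $E_j\in\cF_j$, and $S_j$ is finite on $E_j$.

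Condition on $\cF_j$, on the event $E_j$. Let $\tau'$ and $\tau''$ be independent copies of the process $\tau$, and put
\[
\Psi(v)=\sup_{i\ge0}\{ih+G(\tau_{jh}+v+\tau'_{ih})\}.
\]
For each $p\ge1$, the variable $\sup_{i\ge j+p}S_i$ has the conditional law of $(j+p)h+\Psi(\tau''_{ph})$. By \eqref{dom},
\begin{align*}
\P(F_j\mid\cF_j)&\le\P\big((j+q)h+\Psi(\tau''_{qh})\le S_j+ah\mid\cF_j\big)\\
&\le q\,\P\big((j+1)h+\Psi(\tau''_{h})\le S_j-(a+1)h\mid\cF_j\big)\le q\,\P(D_j\mid\cF_j).
\end{align*}
The events $E_j\cap D_j$ are disjoint, because $D_j$ excludes $E_{j'}$ for $j'>j$. Summing over $j$ gives $\EE\nu_h(a)\le q$.

For $j<j'$, let $E_{j,j'}\in\cF_{j'}$ be the event that $E_j$ and $E_{j'}$ hold and $S_i\le S_j+ah$ for $j<i\le j'$. Both levels are counted with probability at most
\[
\P(E_{j,j'}\cap F_{j'})\le q\,\P(E_{j,j'}\cap D_{j'}).
\]
The events on the right are disjoint in $j'$ and are contained in $E_j\cap F_j$. So the expected number of counted pairs is at most $q^2$, and $\EE\nu_h(a)^2\le q+2q^2$.
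\end{proof}

We now describe what can make a round expensive. Put
\[
w=b^2H^2,\qquad \bar G(s)=\sup_{s'\ge s}G(s').
\]
The function $\bar G$ is non-increasing, and $G\le\bar G\le G+1$. Call a positive multiple $z$ of $h$ \emph{bad} if
\begin{equation}\label{bad}
S(z)\ge m-8H\qquad\text{and}\qquad\bar G(\tau_z)-\bar G(\tau_z+w)>h .
\end{equation}
Let $\cB_k$ be the event that a bad level exists for $h=b^k$.

\begin{lemma}\label{round}
The expected cost of round $k$ is at most $C\big(1+b^2\,\P(\cB_k)\big)$.
\end{lemma}

\begin{proof}
The probe divides the children of $x\in\cA_H$ into two \emph{parts}, $\{x,\dots,y\}$ and $\{y+h,\dots,\bar x\}$. The second is empty if $\bar x=x$. Call $x$ \emph{long} if $\tau_y-\tau_x>w$ or $\tau_{\bar x}-\tau_{y+h}>w$.

We claim that $x$ is long with conditional probability at most $6/b$. Condition on $\cG_H$ and $\tau_{\bar x}$, and write $\bar x=x+rh$ and $\ell=\tau_{\bar x}-\tau_x$. The times $T_i=\tau_{x+ih}-\tau_x$ form a random walk with step density $f_h$, conditioned on $T_r=\ell$. Let $\iota$ be the first index with $T_\iota>w$. If $\tau_y-\tau_x>w$, then $\iota<r$, $T_\iota\le\ell/2$, and $\ell>2w$. On this event, the likelihood ratio with respect to the unconditioned walk, up to step $\iota$, is
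\[
\frac{f_{(r-\iota)h}(\ell-T_\iota)}{f_{rh}(\ell)}\le2^{3/2}e^{H^2/(2\ell)}\le2^{3/2}e^{1/16}.
\]
The unconditioned walk has $T_r>w$ with probability at most $\sqrt{2/\pi}\,H/\sqrt w=\sqrt{2/\pi}/b$. So the first part is too long with probability at most $3/b$. Reversing the order of the steps gives the same bound for the second part, and proves the claim.

Suppose now that $x$ is not long and that $\cB_k$ fails. By \eqref{mh}, $\hat m\ge S(x)\ge m-4H$. Consider a visit to a level $z>0$. If $S(z)<m-8H$, the step \eqref{skip} is at least $(4b-3)h\ge H$, so this is the last visit in the cell. Otherwise the second inequality in \eqref{bad} fails. Let $z'$ be the last level of the part containing $z$. Since $\tau_{z'}\le\tau_z+w$,
\[
G(\tau_{z'})\ge\bar G(\tau_z+w)-1\ge G(\tau_z)-2h .
\]
Thus $\hat m\ge S(z')\ge S(z)+(z'-z)-2h$, and the next level visited is at least $z'-5h$. There are therefore at most seven such visits in each part, and at most sixteen visits in all.

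In every case a cell receives at most $b$ visits, each of bounded cost. So the round costs at most
\[
C\big(|\cA_H|+b\,\#\{x\in\cA_H: x\text{ long}\}+b\,|\cA_H|\,\mathbf 1_{\cB_k}\big).
\]
The last term in parentheses is at most $|\cA_H|^2+b^2\mathbf 1_{\cB_k}$. Take expectations, using the claim and Lemma \ref{levelcount}.
\end{proof}

An individual round may have a bad level with high probability, but few rounds do so on average. The next lemma is proved in Appendix B.

\begin{lemma}\label{fewbad}
Let $N\ge1$, and let $n$ be the number of integers $k\ge0$ with $b^k\le N$. Then
\[
\sum_{k=0}^{n-1}\P(\cB_k)\le\frac{Cn}{b^2}+3e^{b^{30}}(1+\log n).
\]
\end{lemma}

We can now prove the main result, which we state in the original units.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, with $0<T\le\infty$. Put
\[
N=\frac1d\min\Big\{\frac1{\bar\gamma},\sqrt T\Big\},\qquad
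b=\max\Big\{2,\big\lfloor(\tfrac12\log\log N_*)^{1/30}\big\rfloor\Big\},
\]
with $N_*$ and $\cL$ as in \eqref{calL}. Then Algorithm 2 returns an exact sample of $(\eta,m,Z(T))$, or of $(\eta,m)$ if $T=\infty$. Its expected running time is at most
\[
C\big(Kd+\cL(N)\big).
\]
The same bound holds for sampling $(v_t,M(t),Y(t))$, and hence $X(t)$.
\end{theorem}

\begin{proof}
We return to the units with $d=1$. By Lemma \ref{correct}, Step 3 receives the cells of $\cA_1$ and $[\theta,T_0]$ with their correct joint law. These flanks are conditionally independent.

If $\eta\ge\theta$, then $Z(\eta)\ge Z(\theta)$ and \eqref{mono} give $W(\eta)\ge A-1$. Otherwise $\eta$ lies in the cell of an integer $j$. Then $m_1\le Z(\eta)\le S(j)+2$, so $j\in\cA_1$. Also $Z(\eta)\ge S(j)$ gives $W(\eta)\ge j-1$. In both cases $\eta$ lies in an input flank, at depth at most $2$. Since $\EE|\cA_1|\le6$, Proposition \ref{sub} shows that the output is exact and that Step 3 has expected cost at most $C\kappa$.

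The cost of Step 1 is at most a constant times one plus the number of rounds. Round $k$ takes place only if $A\ge b^k$, and costs at most $Cb|\cA_H|$. By Cauchy--Schwarz and $\EE A\le N$, the rounds with $b^k>N$ have total expected cost at most
\[
Cb\sum_{k:\,b^k>N}(N/b^k)^{1/2}\le Cb .
\]
If $N<1$ there are no other rounds. Otherwise, by Lemmas \ref{round} and \ref{fewbad}, the other rounds have total expected cost at most
\[
C\big(n+b^2e^{b^{30}}(1+\log n)\big),\qquad n\le1+\frac{\log N_*}{\log b}.
\]
Our choice of $b$ gives $\log b\ge c\log\log\log N_*$, so $n\le C\cL(N)$. It also gives $e^{b^{30}}\le C(\log N_*)^{1/2}$ and $b^2(1+\log n)\le C(\log\log N_*)^2$. The total cost of the rounds is therefore at most $C\cL(N)$. Finally, $\kappa\le1+2Kd$ and $\cL\ge1$, and the reduction of Section 2 adds only a constant.
\end{proof}

\begin{remark}
The exponent $30$ has not been optimized, and $b=2$ for every input of practical size. For $b=2$, Lemmas \ref{round} and \ref{fewbad} are not needed. Each retained cell has at most two children, so Lemma \ref{levelcount} directly gives the bound $C(Kd+\log N_*)$.
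\end{remark}

\section{Optimality of the Running Time}

For the lower bound we give the algorithm more information than ours uses. A \emph{query} at time $s$ returns $\Gamma(s)$, $\int_0^s\gamma^2$, and the values at $s$ of $\gamma$ and all its derivatives. These include the quantities that \citet{MG} evaluate. All other computation is free.

\begin{theorem}\label{lower}
Let $T=\infty$, $Kd\ge1$ and $0<\bar\gamma d\le1$, and put $N=1/(\bar\gamma d)$. Consider a randomized algorithm that accesses the drift only through queries. Suppose that its output is within total variation distance $1/8$ of the law of $m$, for every smooth $\gamma$ satisfying Assumptions \ref{A1} and \ref{A2}. Then for some such $\gamma$ its expected number of queries is at least
\[
c\big(Kd+\cL(N)\big)-1 .
\]
The bound $c\cL(N)-1$ remains true if the algorithm has to be accurate only for drifts with $-1/d\le\gamma\le-\bar\gamma$ and $|\gamma'|\le d^{-3}$.
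\end{theorem}

\begin{proof}
Take $d=1$, so that $g=\bar\gamma$. We construct admissible functions $\Gamma_0,\dots,\Gamma_J$, disjoint open intervals $I_1,\dots,I_J$, and a threshold $a$ with two properties. First, $\Gamma_k$ and $\Gamma_0$ give the same answers to queries outside $I_k$. Second,
\begin{equation}\label{gap}
\P_k(m>a)-\P_0(m>a)\ge0.45\qquad\text{for }1\le k\le J,
\end{equation}
where $\P_k$ refers to $\Gamma_k$. Run the algorithm on $\Gamma_0$ and $\Gamma_k$ with the same random numbers. The two runs agree unless the run on $\Gamma_0$ queries $I_k$. That event therefore has probability at least $0.45-2/8=1/5$. So the expected number of queries on $\Gamma_0$ is at least $J/5$.

\emph{The term $\cL(N)$.} Let $n=\log N$ be large, and put
\[
\omega=\log n,\qquad t_k=\omega^{4k+4},\qquad D_k=\omega\sqrt{t_{k+1}}=\omega^{2k+5}\quad(k\ge1),\qquad D_0=0 .
\]
Let $k^*$ be the least $k$ with $t_{k+1}\ge N^2$. Then $k^*\le n$. Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the staircase
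\[
\Gamma_0(s)=-gs-\sum_{k=1}^{k^*}(D_k-D_{k-1})\,\chi\Big(\frac{s-t_k}{t_k}\Big).
\]
Its $k$th step takes place on $[t_k,2t_k]$. Let $J$ be the number of $k\ge1$ with $t_{k+1}\le N$, so that $J\ge n/(4\log\omega)-3$. For $1\le k\le J$, obtain $\Gamma_k$ by translating the $k$th step to $[t_{k+1}-t_k,t_{k+1}]$, and put $I_k=(t_k,t_{k+1})$. A translation does not change $\int_{I_k}\gamma^2$, so the answers agree outside $I_k$. Since $D_k/t_k\le1/\omega$, all these drifts satisfy $-1\le\gamma\le-g$ and $|\gamma'|\le1$ for large $N$.

Take $a=\omega^5$. Under $\P_0$ we have $Z\le B$ on $[0,2t_1]$. We also have $Z\le B-D_k$ on $[2t_k,2t_{k+1}]$ for $k<k^*$, and $Z\le W-D_{k^*}$ after $2t_{k^*}$. Since $gD_{k^*}\ge\omega$, the reflection principle gives
\[
\P_0(m>a)\le n\,\P(|\xi|>\omega/\sqrt2)+e^{-2\omega}\longrightarrow0\qquad\text{as }N\to\infty.
\]
At $s=t_{k+1}/2$ we have $\Gamma_k(s)\ge-1-\omega^{2k+3}$, while $B(s)$ has standard deviation $\omega^{2k+4}/\sqrt2$. Hence $\P_k(m>a)\ge\P(\xi>5/\omega)\to1/2$. So \eqref{gap} holds for large $N$, and $J\ge c\cL(N)$.

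\emph{The term $K$.} Let $K\ge400$ and $J=\lfloor K/400\rfloor$. The intervals $I_k=(4(k-1)/K,4k/K)$, $1\le k\le J$, lie in $[0,1/100]$. Fix a smooth function $\beta$ supported in $[0,1]$, with $0\le\beta\le\beta(1/2)=1/2$ and $|\beta'|\le2$. Put $\beta_k(s)=\beta(Ks/4-k+1)$ and
\[
\Gamma_0(s)=-10s-\sum_{j=1}^J\beta_j(s),\qquad\Gamma_k=\Gamma_0+2\beta_k .
\]
These drifts are bounded by $10+K/2\le K$, and they satisfy Assumption \ref{A2} because $g\le1$. The answers agree outside $I_k$, since $\int\beta_k'=0$. Take $a=1/4$. Then $\P_0(m>a)\le e^{-5}$. Evaluating $Z$ at the centre of $I_k$ gives $\P_k(m>a)\ge\P(\xi>-1.5)>0.9$. So \eqref{gap} holds.

Take the larger of the two bounds. Decreasing $c$ covers the bounded ranges of $N$ and $K$ that were left out.
\end{proof}

Together, Theorems \ref{main} and \ref{lower} show that, for $Kd\ge1$ and $0<\bar\gamma d\le1$, the worst-case expected cost of exact sampling over all drifts and horizons is of order $Kd+\cL(1/(\bar\gamma d))$.

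\appendix
\section{Proof of Lemma \ref{ops}}

We first sample the density \eqref{split}. Under the substitution $V=(\ell-u)/u$ it becomes proportional to
\[
(1+V)\,V^{-3/2}\exp\Big(-\frac{a_1^2V}{2\ell}-\frac{a_2^2}{2\ell V}\Big).
\]
This is a mixture of two laws. With probability $a_1/(a_1+a_2)$, $V$ is inverse Gaussian with mean $a_2/a_1$ and shape $a_2^2/\ell$. Otherwise $1/V$ is inverse Gaussian with mean $a_1/a_2$ and shape $a_1^2/\ell$. An inverse Gaussian variate takes a bounded number of operations \citep{MSH}. This proves (iii). The same form shows that the mean of $u/\ell=1/(1+V)$ is $a_1/(a_1+a_2)$, as used in Lemma \ref{branch}.

For (i), there is nothing to sample if $R$ has an endpoint at zero. Otherwise, by (B3), $\zeta^2$ is a truncated exponential variable and can be sampled by inversion. The time of the minimum then has density \eqref{split}. For (ii), first apply (i). The required time then lies in a Bessel bridge with an endpoint at zero, whose value is the norm of a Gaussian vector in $\mathbb R^3$. Only this value is retained.

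For (iv), put $x=r/\ell$. Time inversion of the Brownian bridge in $\mathbb R^3$ gives
\[
R(u)/u=\widetilde R(1/u-1/\ell),
\]
where $\widetilde R$ is a three-dimensional Bessel process started at $x$. Thus $1/\rho-1/\ell$ is the last passage time of $\widetilde R$ at $\kappa$, and $\rho=\infty$ if $\widetilde R$ never visits $\kappa$. As $\widetilde R$ is transient, $\rho>0$. By \citet{PY}, the last passage time has density $p_v(x,\kappa)/(2\kappa)$ on $v>0$, where $p_v$ is the transition density of $\widetilde R$. Writing $\phi_v$ for the centred Gaussian density of variance $v$, this equals
\[
\frac{\phi_v(x-\kappa)-\phi_v(x+\kappa)}{2x}=\frac1{2x}\int_{|x-\kappa|}^{x+\kappa}f_a(v)\,da .
\]
Its total mass is $\min\{1,\kappa/x\}$. Given $\rho<\infty$, the last passage time is therefore distributed as $U^2/\xi^2$, with $U$ uniform on $[|x-\kappa|,x+\kappa]$ and independent of $\xi$. \hfill$\square$

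\section{Proof of Lemma \ref{fewbad}}

Fix $k<n$, and write $h=b^k$, $H=bh$ and $w=b^2H^2$. We treat large and small values of $m$ separately.

\medskip\noindent\emph{The case $m>2b^8H$.} The idea is that, when a bad level exists, a small delay of the path lowers a smoothed version of the maximum. By monotonicity, this can happen only for a small set of delays. Put
\[
Q=\sum_{z\in h\mathbb N_0}e^{(S(z)-m)/H}\le\sum_{i\ge0}e^{-i}\,\nu_h((i+1)b).
\]
By Lemma \ref{levelcount}, $\EE Q\le Cb$, so $\P(Q>b^3)\le Cb^{-2}$. For $i\ge0$, let $x_i=2^ib^8H$ and
\[
\mathcal E_i=\cB_k\cap\{Q\le b^3\}\cap\{2x_i<m\le4x_i\}.
\]
On $\{\tau_{x_i}<\infty\}$, the process $\tau'_y=\tau_{x_i+y}-\tau_{x_i}$ is independent of $\tau_{x_i}$. Define
\[
\Phi(u)=H\log\sum_{j\ge0}\exp\Big(\frac{x_i+jh+\bar G(u+\tau'_{jh})}{H}\Big),\qquad u\ge0 .
\]
The sum has finitely many non-zero terms, each non-increasing in $u$, and $\Phi$ depends only on $\tau'$.

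Suppose that $\mathcal E_i$ occurs, and let $z$ be a bad level. Since $G\le1$, we have $z\ge m-8H-1\ge x_i$. So $\tau_{x_i}$ is finite and $z$ contributes a term to the sum. At $u=\tau_{x_i}$ this term is at least $e^{m/H-8}$, while the whole sum is at most $e^{(m+1)/H}Q$. Hence
\[
x_i\le\Phi(\tau_{x_i})\le m+1+3H\log b\le5x_i,
\]
and the term of $z$ makes up at least a fraction $e^{-9}b^{-3}$ of the sum. Increasing $u$ by $w$ multiplies that term by at most $e^{-1/b}\le1-1/(2b)$, by \eqref{bad}. It follows that
\[
\Phi(\tau_{x_i})-\Phi(\tau_{x_i}+w)\ge\delta,\qquad\text{where }\delta=\tfrac12e^{-9}b^{-4}H\le x_i .
\]
The same inequality then holds for $\widetilde\Phi=\min\{\max\{\Phi,0\},5x_i\}$. Since $\widetilde\Phi$ is non-increasing,
\[
\int_0^\infty\big(\widetilde\Phi(u)-\widetilde\Phi(u+w)\big)\,du\le5x_iw .
\]
So the set of $u$ at which the integrand is at least $\delta$ has Lebesgue measure at most $5x_iw/\delta$. This set depends only on $\tau'$, and the density of $\tau_{x_i}$ is at most $\sup f_{x_i}\le x_i^{-2}$. Therefore
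\[
\P(\mathcal E_i)\le\frac{5w}{\delta x_i}\le C\,2^{-i}b^{-2}.
\]
Summing over $i$ gives
\begin{equation}\label{large}
\P(\cB_k,\ m>2b^8H)\le Cb^{-2}.
\end{equation}

\medskip\noindent\emph{The case $m\le2b^8H=2b^9h$.} A bad level $z$ satisfies $\tau_h\le\tau_z\le T$ and $Z(\tau_z)\ge-8bh$. Put
\[
s_k=(h/b)^2,\qquad s_k'=(b^{11}h)^2 .
\]
Call $k$ \emph{shallow} if $G(s_k)\ge-b^{13}h$. Suppose that $k$ is not shallow. There are three possibilities.
\begin{enumerate}[(1)]
\item If $\tau_z<s_k$, then $\max_{[0,s_k]}B\ge h$. This has probability $\P(|\xi|\ge b)\le b^{-2}$.
\item If $s_k\le\tau_z<s_k'$, then \eqref{mono} gives $B(\tau_z)\ge-8bh-G(s_k)-1\ge b^{12}h$. So $\max_{[0,s_k']}B\ge b^{12}h$, which also has probability at most $b^{-2}$.
\item If $\tau_z\ge s_k'$, then $\sup_{[s_k',T]}Z$ lies in $[-8bh,2b^9h]$. This supremum is $B(s_k')$ plus an independent variable, so its density is at most $1/(b^{11}h)$. The probability is at most $3b^{-2}$.
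\end{enumerate}
Together with \eqref{large}, this gives $\P(\cB_k)\le Cb^{-2}$ for every $k$ that is not shallow.

Now let $k$ be the $i$th largest shallow index in $\{0,\dots,n-1\}$. Let $j\ge k$ be a shallow index in the same range. Then $s_j\le T$, and $gs_j\le b^j$ because $gb^j\le gN\le1$. On the event $\{m\le2b^9b^k\}$,
\[
B(s_j)=Z(s_j)-G(s_j)+gs_j\le(2b^9+b^{13}+1)\,b^j\le b^{15}\sqrt{s_j}.
\]
So none of the $i$ standard Gaussian variables $\xi_j=B(s_j)/\sqrt{s_j}$ exceeds $b^{15}$. Each exceeds it with probability $p\ge e^{-b^{30}}$.

The correlation of $\xi_j$ and $\xi_{j'}$ is $b^{-|j-j'|}$. By the inequality of \citet{Gebelein}, square-integrable functions of two jointly Gaussian variables have correlation at most the absolute correlation of the variables themselves. The number of exceedances thus has mean $ip$ and variance at most $3ip$. By Chebyshev's inequality, it is zero with probability at most $3/(ip)$. With \eqref{large}, we obtain
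\[
\P(\cB_k)\le Cb^{-2}+3e^{b^{30}}/i .
\]
Summing over the shallow and the other indices proves the lemma. \hfill$\square$

\end{document}
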